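# Variable Selection for the Spatial Durbin Model with Unknown Local Weights: A Square-Root Threshold under Independent Covariates and Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection for the spatial Durbin model normally starts from a given weight matrix. We show that it can be carried out from one cross-section of $n$ units without knowing any weight. The analyst needs only a list of at most $D$ units around each unit that contains nearly all the influence on it. We assume nonnegative row-normalized weights with bounded total influence, a nonnegative stable spatial coefficient, i.i.d. sub-Gaussian covariate rows, independent homoskedastic errors with enough moments, and a nondegenerate covariate spillover. For a bounded number of relevant covariates among $p$, and lists that miss no influence, the minimax signal size is of order $\sqrt{D\log p/n}$ for finding the relevant covariates. It is of order $\sqrt{D(D+\log p)/n}$ for finding those with a spatial lag. For fixed $p$, uniformly consistent selection of the lagged covariates is therefore possible exactly when $D=o(\sqrt n)$. The method needs no exclusion restriction. It solves two linear programs and one quadratic equation.

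**Keywords:** spatial Durbin model; unknown weight matrix; variable selection; minimax rate

## 1. Introduction

The spatial Durbin model (SDM) is $Y=\rho WY+X\beta+WX\delta+\varepsilon$. A covariate can affect other units through the outcome lag $WY$ or through its own lag, the Durbin term. Selecting the Durbin terms separates these two mechanisms, which is a form of the reflection problem of Manski (1993) [1]. Bramoullé et al. (2009) [2] gave identification conditions for known $W$. Gibbons and Overman (2012) [3] objected that such identification depends on a matrix that is seldom known.

Liu, Song and Cheng (2023) [4] proposed selecting SDM variables with the exponential squared loss and the adaptive lasso. One of their stated aims was resistance to errors in $W$. They examined it by simulation, perturbing the nonzero weights, while their theory takes $W$ as given. Their work raises the question studied here: how much must be known about $W$ to select the right variables?

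Most approaches to an uncertain $W$ try to recover it. Kelejian (2008) [5] and Zhang and Yu (2018) [6] test or average candidate matrices, and Pinkse et al. (2002) [7] model weights as functions of distance. De Paula et al. [8] recover $W$ from panel data. Li et al. (2026) [9] and Hayes and Levin (2026) [10] denoise an observed matrix using low-rank or sparse structure. Hayes and Levin [11] give minimax bounds for an observed network of growing degree.

Two lines of work are closer to ours. Lewbel et al. (2023) [12] estimate social effects from many groups with unobserved links. They use restrictions on the coefficients that are known in advance, such as a covariate with no Durbin term. In variable selection, those restrictions are the unknowns. Glaeser et al. (1996) [13], Graham (2008) [14] and Rose (2017) [15] identify interactions from the excess covariance of outcomes, under a specified interaction structure.

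We use the excess-covariance idea when the structure is unknown. A covariate has no Durbin term exactly when it spreads in the same way as the error. Comparing the two brings in two unknown quadratic functionals of $W$, which we estimate from fourth-order moments. Under the assumptions of Section 2.3, including i.i.d. covariate rows and independent homoskedastic errors, the contributions are as follows.

1. We estimate $(\rho,\delta)$ up to one common factor between $1$ and $1/(1-\rho)$, uniformly over all admissible weight matrices. This determines the zeros and signs of $\delta$. Every nonzero weight may be a separate unknown, and $p$ may exceed $n$.
2. The estimating equation is quadratic and can have a false root. We construct a weighting under which the true root is always the one with positive slope, for $\rho$ in any compact subset of $[0,1)$.
3. We prove matching lower bounds for bounded sparsity and lists that miss no influence. For fixed $p$, the relevant covariates can be found when $D=o(n)$, whereas the Durbin terms require $D=o(\sqrt n)$.

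Section 2 presents the method and the theorems. Section 3 gives the algorithm, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Variable Selection and Estimation

### 2.1. Spatial Durbin Model

We observe $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, with rows $X_i$, from

$$Y=\rho WY+X\beta+WX\delta+\varepsilon. \tag{1}$$

The matrix $W$ is deterministic and unobserved. It has nonnegative entries, zero diagonal and unit row sums. For $0\le\rho<1$, put

$$S=(I-\rho W)^{-1},\quad G=WS,\quad t=\frac1{1-\rho},\quad g=\frac{\operatorname{tr}G}{n},\quad s=1+\rho g,\quad \eta=\delta+\rho\beta .$$

Then $S=I+\rho G$ and $Y=X\beta+GX\eta+S\varepsilon$. The average direct and indirect effects [16] are

$$a=\beta+g\eta,\qquad b=(t-g)\eta .$$

Define

$$\Gamma=\frac{G-gI}{t-g},\qquad \kappa=\frac{t-g}{s},\qquad \chi=\kappa\rho .$$

The matrix $\Gamma$ has unit row sums and zero trace. Appendix A.1 shows that $1\le\kappa\le t$. Substitution gives $S=s(I+\chi\Gamma)$ and

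$$Y=Xa+\Gamma Xb+s(I+\chi\Gamma)\varepsilon,\qquad b-\chi a=\kappa\delta. \tag{2}$$

Thus $a$, $b$ and the single number $\chi$ determine the zeros and signs of $\delta$.

### 2.2. Variable Selection Method for SDM

In place of $W$, the analyst supplies a reflexive and symmetric relation $i\sim l$, read as "$i$ is near $l$". It may mean lying in the same district or within a given distance. The list of unit $i$ is

$$B_i=\{j:\ i\sim l\sim j\text{ for some }l\}.$$

The vectors $a$ and $b$ can be estimated from the covariances of $Y_i$ with $X_i$ and with the other covariates in $B_i$, as in the literature on interference [17]. The difficulty is $\chi$.

Suppose for now that $R=Y-Xa$ and $V=Xb$ are available. Fix an integer $m\ge0$ and a constant $L\ge2$. Let $d_0,\dots,d_{m+2}$ be the polynomials of degree at most $m+2$ satisfying

$$E\,[d_e(V_1)V_1^{e'}]=\mathbf 1\{e=e'\},\qquad 0\le e,e'\le m+2. \tag{3}$$

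Their coefficients are the rows of the inverse moment matrix of $V_1$. Extracting moments of heterogeneous slopes in this way is familiar from random coefficient regression [18]. Write

$$\psi(x)=(L+x)^m=\sum_{e=0}^m\psi_ex^e,\qquad Z_i=\sum_{e=0}^m\psi_e\binom{e+2}{2}^{-1}R_i^{e+2}d_e(V_i).$$

We use eight statistics:

$$\begin{aligned}
U_j&=\frac1n\sum_i\sum_{e=0}^m\psi_eR_i^{e+j}d_{e+j}(V_i)\quad(j=0,1,2), & T_0&=\frac1n\sum_iV_i^2,\\
T_1&=\frac1n\sum_iZ_i, & T_2&=\frac1n\sum_iZ_i\sum_{l\in B_i\setminus\{i\}}d_2(V_l),\\
T_3&=\frac1n\sum_i\sum_{j\in B_i}R_iR_j, & T_4&=\frac1n\sum_i\sum_{j,l\in B_i}R_iR_jd_2(V_l).
\end{aligned}\tag{4}$$

Here $T_1$ measures individual variance and $T_3$ measures aggregate variance. The statistics $T_2$ and $T_4$ estimate the functionals of $W$ that enter these variances. The estimating function for $\chi$ is

$$q(x)=(T_1-T_0T_2)(1+2x+T_4x^2)-(T_3-T_0T_4)\{U_0+2U_1x+(U_2+T_2)x^2\}. \tag{5}$$

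### 2.3. Selection Properties and Minimax Rates

Let $\Lambda\ge1$ be a second constant.

**Assumption 1.** *We have $0\le\rho\le1-1/L$, and the column sums of $G$ are at most $L$.*

**Assumption 2.** *We have $\max_i|B_i|\le D$ and $n^{-1}\sum_{i\not\sim l}G_{il}\le\zeta$.*

**Assumption 3.** *Either $m\ge2L^2(L+1)\log(4L^4)$, or $m=0$ and $\rho\le5/6$.*

**Assumption 4.** *The rows $X_i$ are i.i.d. with mean zero and covariance $\Sigma$. For every unit vector $u$, the sub-Gaussian norm of $X_1u$ is at most $\Lambda$. The absolute row sums of $\Sigma^{-1}$ are at most $\Lambda$.*

**Assumption 5.** *The errors are independent of each other and of $X$. They have mean zero, common variance $\sigma^2\ge1/\Lambda$, and $E|\varepsilon_i|^{4m+8}\le\Lambda$.*

**Assumption 6.** *At most $k$ indices have $(\beta_j,\delta_j)\ne(0,0)$, and $\|\beta\|_1+\|\delta\|_1\le\Lambda$. The matrix $\big(E(X_1\eta)^{e+e'}\big)_{0\le e,e'\le m+2}$ has smallest eigenvalue at least $1/\Lambda$.*

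The laws of the covariates and errors are unknown. The number $\zeta$ bounds the influence that the analyst's notion of nearness misses. For Gaussian covariates, the eigenvalue condition amounts to a positive lower bound on $\operatorname{Var}(X_1\eta)$. Set

$$\lambda_n=\sqrt{\frac{D\log(2p)}n}+\zeta,\qquad r_n=\frac D{\sqrt n}+\sqrt k\,\lambda_n .$$

**Theorem 1.** *Suppose that Assumptions 1–6 hold, and let $0<\alpha<1$. There are constants $C_1,C_2,C_3$, depending only on $(L,\Lambda,m,\alpha)$, such that Algorithm 1 of Section 3 has the following properties with probability at least $1-\alpha$.*

*(1) Relevant covariates. The set $\widehat{\mathcal A}$ contains no $j$ with $\beta_j=\delta_j=0$. It contains every $j$ with $|\beta_j|+|\delta_j|>C_3\lambda_n$.*

*(2) Durbin terms. We have*

$$|\hat\chi-\kappa\rho|+\|\hat\delta-\kappa\delta\|_\infty\le C_2r_n. \tag{6}$$

*Consequently, $\widehat{\mathcal D}$ contains no $j$ with $\delta_j=0$. It contains every $j$ with $|\delta_j|>2C_2r_n$, and $\hat\delta_j$ has the correct sign for those $j$.*

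**Theorem 2.** *Let $p\ge3$, let $D\ge4$ be even, and divide the $n$ units into known districts of size $D$. Let $\sim$ mean membership in the same district. Consider the Gaussian models that satisfy Assumptions 1–6 with $\zeta=0$, $L=7$, $k=2$, and a sufficiently large $\Lambda$ depending only on $m$. There is an absolute constant $c>0$ with the following properties.*

*(1) Every estimator of the relevant set is wrong with probability at least $1/4$ under some such model in which all relevant covariates satisfy*

$$|\beta_j|+|\delta_j|\ge c\min\Big\{1,\sqrt{D\log p/n}\Big\}.$$

*(2) Every estimator of $\{j:\delta_j\ne0\}$ is wrong with probability at least $1/4$ under some such model in which all nonzero $\delta_j$ satisfy*

$$|\delta_j|\ge c\min\Big\{1,\sqrt{D(D+\log p)/n}\Big\}.$$

For bounded $k$ and $\zeta=0$, the two theorems match up to constants whenever the rates are at most one. In the district setting, Durbin terms of every fixed size can therefore be selected with uniformly vanishing error probability if and only if

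$$D=o(\sqrt n)\quad\text{and}\quad D\log p=o(n).$$

For sufficiency, let $\alpha$ tend to zero slowly in Theorem 1. The theorems are proved in Appendices A and B.

### 2.4. The Selection of Parameter m and the Thresholds

The polynomial $\psi$ gives more weight to units with strong feedback, meaning large $S_{ii}$. This fixes the sign of the slope of (5) at the true root. If $\rho\le5/6$, no weighting is needed: $m=0$ suffices, and the errors need only eight moments. The large value of $m$ in Assumption 3 covers all remaining stable values of $\rho$ and has not been optimized. The thresholds use the bounds $L,\Lambda,k,\zeta$, but no other information about the model.

## 3. Algorithm for Model Solving

Let $K_{ij}=\mathbf 1\{j\in B_i\}$ and $\hat\Sigma=X^TX/n$. The first step is a variant of the Dantzig selector [19].

**Algorithm 1.**

1. Over $\|u\|_1\le L\Lambda$, let $\tilde a$ minimize $\|\hat\Sigma u-X^TY/n\|_\infty$, and let $\tilde b$ minimize $\|\hat\Sigma u-X^T(K-I)Y/n\|_\infty$.
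2. Soft-threshold both vectors at $C_1\lambda_n$ to obtain $\hat a,\hat b$. Set $\widehat{\mathcal A}=\{j:(\hat a_j,\hat b_j)\ne(0,0)\}$.
3. Compute (4) and (5) with $R=Y-X\hat a$ and $V=X\hat b$, using sample moments in (3). Call the resulting polynomial $\hat q$.
4. Let $\hat\chi$ be the root of $\hat q$ at which $\hat q'>0$, truncated to $[0,L]$. If there is no such root, or the sample moment matrix is singular, set $\hat\chi=0$.
5. Set $\hat\delta=\hat b-\hat\chi\hat a$ and $\widehat{\mathcal D}=\{j:|\hat\delta_j|>C_2r_n\}$.

A polynomial of degree at most two has at most one root with positive slope, so Step 4 is well defined. For fixed $m$, the cost is two linear programs and $O(npD+np^2)$ further operations.

## 4. Examples

The first two examples verify Assumption 2, with the other assumptions maintained. The last two show why conditions on the errors and the spillover are needed.

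### 4.1. Band Matrices with Arbitrary Weights

Suppose that $W_{ij}=0$ for $|i-j|>h$. This is the banded geometry simulated in [4], but now the recorded nonzero weights may all be wrong. Take $J=\lceil L\log n\rceil$, and let $i\sim l$ mean $|i-l|\le Jh$.

Since $G=\sum_{j\ge1}\rho^{j-1}W^j$, the missed influence is at most $t\rho^J\le L/n$. Also $D\le4Jh+1$. For fixed $h$ and $k$, and $p$ polynomial in $n$, this gives $r_n=O(\log n/\sqrt n)$.

### 4.2. Unknown Distance Decay in the Plane

Suppose that discs of radius $x\ge1$ contain $O(x^2)$ units, and that each row of $W$ puts weight $O(x^{-\gamma})$ beyond distance $x$, where $\gamma>0$. Let nearness mean distance at most $x$.

A walk of $j$ steps that travels farther than $x$ has a step longer than $x/j$. Hence $\zeta=O(x^{-\gamma}\sum_j\rho^{j-1}j^{1+\gamma})=O(x^{-\gamma})$, while $D=O(x^2)$. Taking $x=n^{1/(4+2\gamma)}$ gives $r_n=O(n^{-\gamma/(4+2\gamma)})$ for bounded $k$ and $p$ polynomial in $n$.

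### 4.3. Correlated Errors

The law $P_0$ in Appendix B.2 has two representations with the same $W$. One has $\delta=0$ and errors that are equicorrelated within districts. The other has $\delta\ne0$ and independent errors. Without a restriction on error correlation, the Durbin terms are not identified.

### 4.4. Weak Spillovers

Take districts of three units, one standard normal covariate $x$, and standard normal errors. In each district let $Y=\frac12WY+\tau x+\varepsilon$, where $W$ is one of the two cyclic permutations, chosen by a fair coin. Here $\delta=0$.

Both choices give the same $SS^T$, with eigenvalue $4$ on constants and $4/7$ on their orthogonal complement. They also give the same symmetric part of $S$, with eigenvalues $2$ and $5/7$. An equal-weights SDM matches this covariance and the average conditional mean if

$$\frac{\sigma}{1-\rho}=2,\quad \frac{\sigma}{1+\rho/2}=\frac2{\sqrt7},\quad \frac{\beta+\delta}{1-\rho}=2\tau,\quad \frac{\beta-\delta/2}{1+\rho/2}=\frac{5\tau}7 .$$

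These equations give $\delta=\frac23\sigma(1-5\sqrt7/14)\tau\neq0$.

After whitening, the remaining mean difference is $\pm\tau Ax$ for a fixed matrix $A$. The chi-square divergence per district is therefore $E\cosh(\tau^2\|Ax\|^2)-1=O(\tau^4)$. Without a lower bound on the spillover, Durbin terms of order $n^{-1/4}$ can thus be undetectable even when $D=3$.

## 5. Conclusions

Under Assumptions 1–6, selecting the relevant covariates and the Durbin terms requires only rough knowledge of where influence comes from. For bounded sparsity and lists that miss no influence, the rates are minimax optimal. The $\sqrt n$ barrier has a specific cause: unequal influence within a district creates excess aggregate variance that resembles stronger outcome feedback.

The method does not decide whether $\beta_j=0$ when $\delta_j\ne0$. It recovers both supports, for coefficients above the thresholds, under the usual hierarchy in which a lagged covariate also enters without a lag. It estimates $\rho$ only up to the factor $\kappa$. We make no optimality claim for the dependence on $k$ or $\zeta$, and we do not treat spatially dependent covariates or arbitrary corruption of the responses.

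## Appendix A. Proof of Theorem 1

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $(L,\Lambda,m,\alpha)$. Angle brackets denote averages over units. Put

$$\xi_i=\Gamma_{ii},\quad o_i=\sum_{l\ne i}\Gamma_{il}^2,\quad \Phi=\frac1n\|\Gamma^T\mathbf 1\|_2^2,\quad v=EV_1^2,\quad \nu=s^2\sigma^2,\quad N=I+G .$$

### Appendix A.1. The Population Equation

For $i\ne l$, we have $S_{il}=\rho\sum_jW_{ij}S_{jl}$. Each column of $S$ therefore attains its maximum on the diagonal, and

$$S_{il}\le\rho S_{ll}\qquad(i\ne l). \tag{A1}$$

Since $W_{ii}=0$, it follows that $G_{ii}\le\rho S_{ii}=\rho(1+\rho G_{ii})$. Hence $G_{ii}\le\rho/(1-\rho^2)$, which gives

$$1\le S_{ii}\le\frac1{1-\rho^2},\qquad 1\le s\le t-g\le t\le L .$$

In particular, $1\le\kappa\le t$. The off-diagonal entries of $\Gamma$ are nonnegative, and $G\ge W$ entrywise. Therefore

$$1-L\le\xi_i\le1,\qquad \sum_{l\ne i}\Gamma_{il}=1-\xi_i\ge\frac1L,\qquad \sum_{i\ne l}\Gamma_{il}\le L. \tag{A2}$$

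The column sums of $\Gamma$ average to one, so $\Phi\ge1$. The entries of $\Gamma$ and $S$ are bounded in absolute value by those of $CN$. The row sums, column sums and operator norm of $N$ are at most $L+1$.

Define

$$P(x)=\big\langle\psi(\xi_i)\{(1+x\xi_i)^2+x^2o_i\}\big\rangle,\qquad Q(x)=1+2x+\Phi x^2,$$

$$q_0(x)=\nu\{P(\chi)Q(x)-Q(\chi)P(x)\}.$$

Clearly $q_0(\chi)=0$.

**Lemma A1.** *Replace each statistic in (5) by its expectation, computed at the true $a$, $b$ and $d_e$. The coefficients of the resulting polynomial differ from those of $q_0$ by $O(\zeta)$.*

**Proof.** Write $R_i=\xi_iV_i+R_i^\circ$, where $R_i^\circ=\sum_{l\ne i}\Gamma_{il}V_l+(S\varepsilon)_i$ is independent of $X_i$. Integrate over $X_i$ alone. By (3) and the binomial formula, $R_i^ed_e(V_i)$ integrates to $\xi_i^e$, and $Z_i$ integrates to $\psi(\xi_i)(R_i^\circ)^2$. Independence and (3) also give

$$E(R_i^\circ)^2=vo_i+\nu\{(1+\chi\xi_i)^2+\chi^2o_i\},\qquad E[(R_i^\circ)^2d_2(V_l)]=\Gamma_{il}^2\quad(l\ne i),$$

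$$ER_iR_j=\sum_l(v\Gamma_{il}\Gamma_{jl}+\sigma^2S_{il}S_{jl}),\qquad E[R_iR_jd_2(V_l)]=\Gamma_{il}\Gamma_{jl}.$$

If every list contained all units, we would obtain

$$EU_j=\langle\psi(\xi_i)\xi_i^j\rangle,\quad ET_0=v,\quad ET_2=\langle\psi(\xi_i)o_i\rangle,\quad ET_4=\Phi,$$

$$ET_1=v\,ET_2+\nu P(\chi),\qquad ET_3=v\Phi+\nu Q(\chi).$$

These values turn (5) into $q_0$.

Each term omitted by the actual lists has $i\not\sim l$ or $j\not\sim l$. The total omitted contribution is at most $Cn^{-1}\sum_{i\not\sim l}G_{il}\sum_jN_{jl}\le C\zeta$. ∎

### Appendix A.2. The True Root Has Positive Slope

**Lemma A2.** *We have $q_0'(\chi)\ge c$.*

**Proof.** Write $P(x)=u_0+2u_1x+\phi x^2$. Direct calculation gives

$$\Delta:=\frac{q_0'(\chi)}{2\nu}=(u_0+\chi u_1)(1+\chi\Phi)-(1+\chi)(u_1+\chi\phi). \tag{A3}$$

Since $\nu\ge1/\Lambda$, it suffices to bound $\Delta$ below.

*Case 1: $m\ge2L^2(L+1)\log(4L^4)$.* We have $u_0+\chi u_1=\langle\psi(\xi_i)S_{ii}\rangle/s>0$, $\chi\ge0$ and $\Phi\ge1$. Thus

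$$\begin{aligned}
\Delta&\ge(1+\chi)\big\langle\psi(\xi_i)\{(1-\xi_i)(1+\chi\xi_i)-\chi o_i\}\big\rangle\\
&=\frac{1+\chi}{sn}\sum_i\psi(\xi_i)\sum_{l\ne i}\Gamma_{il}(S_{ii}-S_{il}).
\end{aligned}\tag{A4}$$

Call $(i,l)$ steep if $\xi_l-\xi_i>1/(2L^2)$. By (A1),

$$S_{ii}-S_{il}\ge(1-\rho)S_{ii}-\rho(S_{ll}-S_{ii})\ge\frac1L-L(\xi_l-\xi_i)_+ .$$

Also $S_{ii}-S_{il}\ge1-L$ for every pair. Together these give

$$S_{ii}-S_{il}\ge\frac1{2L}-L\,\mathbf 1\{(i,l)\text{ is steep}\}.$$

For a steep pair,

$$\frac{\psi(\xi_i)}{\psi(\xi_l)}\le\Big(1-\frac1{2L^2(L+1)}\Big)^m\le\frac1{4L^4}.$$

Apply the row bound in (A2) to the positive part and the column bound to the steep part. The double sum in (A4) is then at least

$$\frac1{2L^2}\sum_i\psi(\xi_i)-\frac{L^2}{4L^4}\sum_l\psi(\xi_l)\ge\frac n{4L^2},$$

because $\psi(\xi_i)\ge1$. Hence $\Delta\ge1/(4L^3)$.

*Case 2: $m=0$ and $\rho\le5/6$.* Now $u_0=1$ and $u_1=0$. If $\rho=0$, then $\Delta=1$. Otherwise put

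$$x_l=S_{ll},\qquad y_l=\sum_iS_{il},\qquad F=\|S\|_F^2/n .$$

We have $\langle x\rangle=s$, $\langle y\rangle=t=s(1+\chi)$, $F=s^2P(\chi)$ and $\langle y^2\rangle=s^2Q(\chi)$. Consequently,

$$s^3\chi\Delta=s\langle y^2\rangle-tF .$$

By (A1), $\sum_iS_{il}^2\le(1-\rho)x_l^2+\rho x_ly_l$. With variances and covariances taken over units,

$$s^3\chi\Delta\ge st-\langle x^2\rangle+s\operatorname{var}(y)-t\rho\operatorname{cov}(x,y)\ge st-\langle x^2\rangle-\frac{t^2\rho^2\operatorname{var}(x)}{4s}.$$

Let $x_*=1/(1-\rho^2)$. Since $1\le x_l\le x_*$,

$$st-\langle x^2\rangle\ge s(t-x_*)=s\rho x_*,$$

$$\operatorname{var}(x)\le(x_*-s)(s-1)\le\frac{s^2(x_*-1)^2}{4x_*}=\frac{s^2\rho^4x_*}4 .$$

Therefore $s^3\chi\Delta\ge s\rho x_*(1-t^2\rho^5/16)\ge0.09\,s\rho x_*$. Finally, $s\le x_*$ and $s\chi\le6\rho$, so $\Delta\ge0.015$. ∎

### Appendix A.3. Fluctuations

A *monomial* is a product of at most $2m+4$ factors $X_iu$, where each $u$ is a fixed unit vector that does not depend on $i$. We use the following notation:

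- $f_i$ is $Y_i^e$ times a monomial, with $0\le e\le m+2$.
- $h_i$ is a monomial minus its mean.
- Each of $F,F'$ is either $Y$ or $Xu$ for a unit vector $u$.
- The numbers $w_i\in[0,1]$ are deterministic.

**Lemma A3.** *Each of the sums*

$$\frac1n\sum_iw_if_i,\quad \frac1n\sum_if_i\sum_{l\in B_i\setminus\{i\}}h_l,\quad \frac1n\sum_iw_i\sum_{j\in B_i}F_iF_j',\quad \frac1n\sum_i\sum_{j,l\in B_i}F_iF'_jh_l$$

*has mean $O(1)$ and standard deviation $O(D/\sqrt n)$. The first has standard deviation $O(1/\sqrt n)$.*

**Proof.** The blocks $(X_l,\varepsilon_l)$ are independent. Let $\partial_l$ denote the change in a variable when block $l$ is replaced by an independent copy. The Efron–Stein inequality [20] states that $\operatorname{Var}(T)\le\frac12\sum_lE(\partial_lT)^2$.

*The first two sums.* The inequalities of Minkowski and Hölder give $\|f_i\|_{L^3}\le C$ and $\|\partial_lf_i\|_{L^3}\le CN_{il}$. This proves the claims for the first sum.

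For the second, the inner sum has $L^6$ norm at most $CD$, and each $l$ lies in at most $D$ lists. Resampling one block therefore changes the sum by $O(D/n)$ in $L^2$. Its mean is bounded because $|Ef_ih_l|=|E(\partial_lf_i)h_l|\le CN_{il}$.

*A bilinear bound.* Call a vector *linear* if it is a sum of boundedly many terms $Az$, where $|A_{il}|\le CN_{il}$ and $z_l$ is a centered function of block $l$ with bounded eighth moment. The vectors $F,F',h$ are linear. For any two linear vectors and any deterministic matrix $M$,

$$\|F^TMF'-EF^TMF'\|_{L^4}\le C\|M\|_F,\qquad |EF^TMF'|\le C\sum_i\max_j|M_{ij}|. \tag{A5}$$

For the first bound, expand into forms $z^TA^TMA'z'$ and note that $\|A^TMA'\|_F\le C\|M\|_F$. Martingale differences satisfy $\|\sum_l\omega_l\|_{L^4}^2\le C\sum_l\|\omega_l\|_{L^4}^2$ by Burkholder's inequality. Apply this once to the diagonal part and twice to each triangular part. The second bound follows from $\sum_j|\operatorname{Cov}(F_i,F'_j)|\le C$.

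Taking $M=\operatorname{diag}(w)K$ proves the claims for the third sum, since $\|K\|_F^2\le nD$.

*The fourth sum.* Its mean is bounded because $|EF_iF'_jh_l|\le CN_{il}N_{jl}$. Write it as $n^{-1}\sum_{i,j,l}K_{ij}K_{il}F_iF'_jh_l$.

Fixing any one index leaves a bilinear form whose matrix has at most $D$ nonzero rows, each with at most $D$ unit entries. By (A5), this form has $L^4$ norm at most $CD$. The same holds if one vector has a block resampled, since the block and its copy can be treated as one block.

Now resample block $l_0$ in the three vectors, one at a time. The $L^4$ norms of the coordinate changes in each vector sum to at most $C\sum_iN_{il_0}\le C$. The total change in the normalized sum is therefore $O(D/n)$ in $L^2$. Efron–Stein completes the proof. ∎

### Appendix A.4. Proof of Theorem 1(1)

We may assume $\lambda_n\le1$, since otherwise the claims hold trivially for large constants.

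For independent pairs $(z_i,z_i')$ of centered variables with bounded sub-Gaussian norms,

$$\Pr\big\{|z^TMz'-Ez^TMz'|>C(\|M\|_F\sqrt x+\|M\|_{\rm op}x)\big\}\le Ce^{-x}. \tag{A6}$$

This follows from Bernstein's inequality on the diagonal, and from decoupling [21] and the Hanson–Wright inequality [22] off the diagonal.

By (2) and Assumption 2,

$$EX^TY/n=\Sigma a,\qquad \|EX^T(K-I)Y/n-\Sigma b\|_\infty\le C\zeta .$$

The terms that are bilinear in the covariates have matrices with Frobenius norm $O(\sqrt{nD})$ and operator norm $O(D)$, so (A6) applies to them.

For the error terms, condition on $\varepsilon$. The coordinates of $X^T(K-I)S\varepsilon$ are then sub-Gaussian at scale $C\|(K-I)S\varepsilon\|_2$, whose square has mean $O(nD)$. The term $X^TS\varepsilon$ is handled in the same way.

A union bound and Markov's inequality now show that, with probability at least $1-\alpha/2$,

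$$\|X^TY/n-\Sigma a\|_\infty+\|X^T(K-I)Y/n-\Sigma b\|_\infty+\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma_{jj'}|\le C\lambda_n .$$

Both $a$ and $b$ are feasible in Step 1. Hence $\|\Sigma(\tilde a-a)\|_\infty$ and $\|\Sigma(\tilde b-b)\|_\infty$ are at most $C\lambda_n$. By Assumption 4, we can choose $C_1$ so that $\|\tilde a-a\|_\infty$ and $\|\tilde b-b\|_\infty$ are at most $C_1\lambda_n$. Soft-thresholding gives

$$|\hat a_j|\le|a_j|,\qquad \|\hat a-a\|_\infty\le2C_1\lambda_n,\qquad \|\hat a-a\|_2\le2C_1\sqrt k\lambda_n, \tag{A7}$$

and likewise for $\hat b$. The linear map $(\beta_j,\delta_j)\mapsto(a_j,b_j)$ has a bounded inverse. Part (1) follows. ∎

### Appendix A.5. Proof of Theorem 1(2)

All outputs of the algorithm are bounded, so we may assume that $r_n$ is below a small constant.

*Uniform bounds.* Consider deterministic vectors $a',b'$ with $|a'_j|\le|a_j|$ and $|b'_j|\le|b_j|$. Consider also polynomials $d'_e$ of degree at most $m+2$ whose coefficients are within one of those of $d_e$. The coefficients of $d_e$ are bounded by Assumption 6, because $V=(t-g)X\eta$ and $t-g\ge1$.

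Form the statistics (4) with these parameters. In the sums over $l$ in $T_2$ and $T_4$, subtract $\mu'=Ed_2'(X_1b')$ from each $d_2'(X_lb')$. Call the results the *modified statistics*. At the true parameters $\mu'=0$, so nothing is changed.

Expand $Xa'$ and $Xb'$ in coordinates. Each modified statistic becomes a linear combination of the sums in Lemma A3. Uniformly in the parameters, its coefficients are dominated by fixed numbers whose total is at most $C$, since $\|a\|_1+\|b\|_1\le C$. Thus each modified statistic $T$ satisfies

$$E\sup_{a',b',d'}|T-ET|\le CD/\sqrt n. \tag{A8}$$

The same argument bounds the uniform deviations of the sample moments of $X_ib'$, up to order $2m+4$, by $C/\sqrt n$ in expectation.

All these means are Lipschitz in $(a',b')$ for the Euclidean norm, and in the coefficients of $d'$. To see this, change one factor at a time. Write $X(a'-a)=\|a'-a\|_2Xu$ with $u$ a unit vector, do the same for $b'$, and use the bounds on the means in Lemma A3.

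*Substituting the estimates.* By Markov's inequality, the finitely many uniform bounds used here hold together with (A7) with probability at least $1-\alpha$, after enlarging constants. We work on that event.

The sample moment matrix of $X\hat b$ is within $Cr_n$ of the population moment matrix of $Xb$. Hence the coefficients of $\hat d_e$ are within $Cr_n$ of those of $d_e$. By (A8) and the Lipschitz property, the modified statistics at the estimates are within $Cr_n$ of their expectations at the truth.

It remains to undo the modification. The sample mean of $\hat d_2(X_i\hat b)$ is exactly zero, by the sample version of (3). The uniform moment bound therefore gives $|\hat\mu|\le C/\sqrt n$, where $\hat\mu$ is $\mu'$ evaluated at the estimates. The modification changes $T_2$ and $T_4$ by

$$\frac{\hat\mu}n\sum_i(|B_i|-1)Z_i\qquad\text{and}\qquad \frac{\hat\mu}n\sum_i|B_i|\sum_{j\in B_i}R_iR_j .$$

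Apply Lemma A3 with weights $(|B_i|-1)/D$ and $|B_i|/D$, using the same coordinate expansion. Both changes are $O(D/\sqrt n)$.

*The root.* By Lemma A1, the coefficients of $\hat q$ are within $Cr_n$ of those of $q_0$, which are bounded. By Lemma A2, $\hat q'\ge c$ on a fixed neighborhood of $\chi$, while $|\hat q(\chi)|\le Cr_n$. Thus $\hat q$ has a root with positive slope within $Cr_n$ of $\chi$. Truncation does not increase the error, since $\chi\in[0,L]$.

Equations (2) and (A7) now give (6). The selection claims follow from $\kappa\ge1$. ∎

## Appendix B. Proof of Theorem 2

Let the covariates be independent standard normal variables. Let $W_0$ be block diagonal with blocks $(\mathbf 1\mathbf 1^T-I)/(D-1)$.

Every weight matrix below is block diagonal with entries at most $2/(D-1)$, and $\rho\in[0.4,0.6]$. The entries of its powers obey the same bound, so the column sums of $G$ are at most $8t/3<7$. The coefficients and variances are bounded, with $\sigma\ge1$ and $\eta_1\ge1/3$. All these models therefore belong to the stated class.

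### Appendix B.1. Proof of Theorem 2(1)

Take $W=W_0$, $\rho=1/2$, $\sigma=1$ and $\beta=(1,0,\dots,0)^T$. In model 1, let $\delta=0$. In model $j\ge2$, let the only nonzero Durbin coefficient be

$$\delta_j=0.3\min\{1,\sqrt{D\log p/n}\}.$$

The Kullback–Leibler divergence of model $j$ from model 1 is $n\delta_j^2/(2(D-1))\le0.09\log p$. By Fano's inequality [23], every rule for choosing among the $p$ models has maximal error probability at least

$$1-0.09-\frac{\log2}{\log p}>\frac14 .$$

The models have distinct relevant sets and distinct Durbin sets. This proves part (1), and gives the same lower bound for part (2). ∎

### Appendix B.2. Proof of Theorem 2(2)

It remains to prove a lower bound of order $\min\{1,D/\sqrt n\}$. Only the first covariate, denoted by $x$, will be active. We work in one district and put

$$u=\tfrac1{12}\min\{1,D/\sqrt n\},\qquad h=D/2,\qquad \gamma=\frac{\sqrt{2u}}{D-2},\qquad \theta=(D-\tfrac12)\gamma<1 .$$

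*Models without a Durbin term.* Split the district into $h$ pairs. Let $\mathbf 1_e$ be the indicator of pair $e$, and let $f_e$ equal $(1,-1)$ on that pair and zero elsewhere. For $z\in\{-1,1\}^h$, define

$$W_z=W_0+\frac\theta{D-1}\sum_ez_e(\mathbf 1-\mathbf 1_e)f_e^T .$$

This matrix is nonnegative, with zero diagonal and unit row sums. Let $P_z$ be the law of the data under $Y=\frac12W_zY+x+\varepsilon$, with standard normal errors.

Put $A=I-W_0/2$ and $\omega=AY-x$. The pair $(x,\omega)$ is equivalent to the data. The eigenvalues of $A$ are $1/2$ on constants and $(D-\frac12)/(D-1)$ on their orthogonal complement.

Every $f_e$ is orthogonal to every $\mathbf 1-\mathbf 1_{e'}$. Hence, under $P_z$, the variables $y_e=f_e^T(x+\omega)/2=f_e^T(x+\varepsilon)/2$ are independent standard normal, and

$$\omega=\varepsilon+T\operatorname{diag}(z)\,y,$$

where $T$ has columns $\gamma(\mathbf 1-\mathbf 1_e)$.

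The range of $T$ lies in the $h$-dimensional space of vectors that are constant on pairs. Let $\omega_+$ be the projection of $\omega$ onto this space. The remaining data $(x,\omega-\omega_+)$ are standard normal and determine $y$. We have

$$T^TT=\gamma^2\{(D-4)\mathbf 1\mathbf 1^T+2I\}.$$

On that space, $TT^T$ therefore has eigenvalue $u$ on constants and $2\gamma^2$ in the other $h-1$ directions.

Define two further laws in which the remaining data keep their distribution and $\omega_+$ is independent of them:

$$P_*:\ \omega_+\sim N(0,I+TT^T),\qquad P_0:\ \omega_+\sim N(0,I+u\mathbf 1\mathbf 1^T/D).$$

Then

$$\mathrm{KL}(P_*\|P_0)\le(h-1)\gamma^4\le2u^2/D. \tag{B1}$$

*The law $P_0$ has a Durbin term.* Under $P_0$, we have $AY=x+\omega$, with $\omega\sim N(0,I+u\mathbf 1\mathbf 1^T/D)$ independent of $x$. Set

$$w=(1+u)^{-1/2},\qquad \sigma_0=\frac D{D-(1-w)/2}.$$

Multiply the equation by $\sigma_0\{I-(1-w)\mathbf 1\mathbf 1^T/D\}$. Comparing eigenvalues shows that the result is model (1), with matrix $W_0$, independent $N(0,\sigma_0^2)$ errors, and

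$$\rho_0=1-\frac{\sigma_0w}2,\qquad \delta_0=-\sigma_0(1-w)\frac{D-1}D,\qquad \beta_0=\sigma_0w-\delta_0 .$$

In particular, $|\delta_0|\ge u/3$.

*The mixture is close to $P_*$.* Let $\bar P$ be the uniform mixture of the laws $P_z$. We use the second-moment method. Put $\Psi=T^T(I+TT^T)^{-1}T$. Its diagonal is constant, and $\operatorname{tr}\Psi\le2u$.

Under $P_*$, the vector $(y,(I+TT^T)^{-1/2}\omega_+)$ is standard normal. Under $P_z$, it has covariance $I+M_z$. Here $M_z$ has zero diagonal blocks and off-diagonal block $\operatorname{diag}(z)T^T(I+TT^T)^{-1/2}$, so $\|M_z\|_{\rm op}<1$. The likelihood ratio depends only on this vector. Gaussian integration gives

$$\int\frac{dP_z}{dP_*}\frac{dP_{z'}}{dP_*}\,dP_*=\det(I-M_zM_{z'})^{-1/2}=\det(I-\Xi)^{-1},$$

where $\Xi=\Psi^{1/2}\operatorname{diag}(z_ez'_e)\Psi^{1/2}$.

The nuclear norm of $\Xi$ is at most $2u\le1/6$. Thus $\det(I-\Xi)^{-1}\le e^{J}$, where $J=\operatorname{tr}\Xi+\|\Xi\|_F^2$ and $|J|\le1$. For independent uniform $z,z'$,

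$$E\operatorname{tr}\Xi=0,\qquad E(\operatorname{tr}\Xi)^2=E\|\Xi\|_F^2=\sum_e\Psi_{ee}^2\le8u^2/D .$$

Use $e^J\le1+J+J^2$ and $J^2\le2(\operatorname{tr}\Xi)^2+2\|\Xi\|_F^2$. The chi-square divergence of $\bar P$ from $P_*$ is then at most $40u^2/D$, and hence

$$\mathrm{KL}(\bar P\|P_*)\le40u^2/D. \tag{B2}$$

*Conclusion.* Choose the signs independently in the $n/D$ districts. By (B1), (B2) and Pinsker's inequality,

$$\mathrm{TV}\big(\bar P^{\otimes n/D},P_0^{\otimes n/D}\big)\le(\sqrt{20}+1)\frac{u\sqrt n}D<\frac12 .$$

Every selector therefore errs with probability at least $1/4$, either under $P_0^{\otimes n/D}$ or under some fixed choice of signs. The former has $|\delta_1|\ge\frac1{36}\min\{1,D/\sqrt n\}$, and the latter has $\delta=0$. Taking the larger of this bound and the bound in Appendix B.1 proves part (2). ∎
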